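# A time–storage separation between Newton and DDP steps for discrete-time optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a control problem with $N$ stages, a step of the stagewise Newton procedure or of differential dynamic programming (DDP) takes $O(N)$ operations and stores data for every stage. Checkpointing removes most of this storage at the price of superlinear time. We show that the price can be avoided for Newton's method but not for DDP. As in checkpointing, stages are reached by forward simulation, and the read-only controls and the output are not counted as storage.

Suppose that the state and control dimensions are fixed, and that the stage derivatives, the products of the state Jacobians and the inverse Hessian are polynomially bounded in $N$. We give a deterministic algorithm that computes the Newton direction to inverse-polynomial accuracy in $O(N)$ operations, using a constant number of words of $O(\log N)$ bits. The Jacobians may be singular. On problems that satisfy the same bounds, with one control and three states, every deterministic algorithm for the DDP step needs $N^{1+\Omega(1)}$ stage evaluations if it has this much storage, and $N^{\Omega(1)}$ storage if it runs in linear time.

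## 1 Introduction

The efficient methods for discrete-time optimal control (DTOC) run through the horizon both forward and backward, while the dynamics can be simulated only forward. On long horizons this mismatch causes a storage problem. We study it for the unconstrained problem

$$
\begin{array}{ll}
\min\ \sum_{i=1}^{N-1}L_i(y_i,x_i)+L_N(y_N) &\\
y_{i+1}=T_i(y_i,x_i),\quad i=1,\ldots,N-1, &\qquad(\mathrm P)\\
y_1=\bar y_1, &
\end{array}
$$

with states $y_i\in R^{n_y}$, controls $x_i\in R^{n_x}$ and twice continuously differentiable functions. Let $g$ and $H$ be the gradient and Hessian of the objective as a function of the controls alone.

DDP [9] and the stagewise Newton procedure [4, 15] are both locally quadratically convergent, and they have the same leading operation count. Liao [12] embeds both in a dogleg method and compares implementations that store the stage data with implementations that recompute them. He recommends DDP when storage is scarce. We ask how little storage the two steps need when any algorithm may be used to compute them.

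There are two known ways to save storage. The first is checkpointing. Griewank [5] reverses about $\binom{s+\rho}{s}$ stages with $s$ checkpoints and $\rho$ evaluations per stage. Christianson [3] and Sternberg and Griewank [17] apply checkpointing to the Newton procedure. Such schedules need time $N^{1+\Omega(1)}$ when $s$ is fixed, and storage $N^{\Omega(1)}$ when $\rho$ is fixed.

The second way is to invert the recursion and run it in the other direction [10, 13]. This requires nonsingular matrices. It also loses accuracy at every contracting stage, so that $\Omega(N)$ extra bits may be needed even for a well-conditioned scalar problem.

We prove three results. In each, storage is measured in bits.

1. A backward recursion $z_i=M_iz_{i+1}+h_i$ in $R^n$, whose solution and matrix products are bounded by $\kappa$, can be written out in *forward* order to accuracy $\varepsilon$ with $n+1$ readings of each stage. For fixed $n$ the storage is $O(\log(\kappa N/\varepsilon))$ bits (Theorem 2.3). The number $n+1$ is asymptotically optimal among deterministic algorithms (Theorem 3.1).
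2. If $\kappa$ bounds the stage derivatives, the products of state Jacobians and $H^{-1}$, then for fixed dimensions the Newton direction can be computed in $O(N)$ operations with the same order of storage (Theorem 2.4). For polynomial $\kappa$ and $1/\varepsilon$, this is the order needed to hold one stage index.
3. For deterministic algorithms that reach stages by forward simulation, the DDP step obeys Griewank's binomial law up to constants, even when $n_x=1$, $n_y=3$ and $\kappa=N^{O(1)}$ (Theorem 3.4).

Thus, for long horizons, the comparison of the two methods by storage is reversed.

Some of the ideas have precedents. Accumulating affine maps forward to obtain *one* component of the solution is the method of fixed-point smoothing; see Krämer [11]. Recursions over a finite set can be reversed in constant storage by a two-way automaton [7]. Our recursion on numerical rank is related to Simon's factorization forests [16] and to their version for exact matrix ranks [1]. The lower bounds use a counting argument in the style of Borodin and Cook [2], and pointer chasing [14]. To our knowledge, neither the finite-precision algorithm nor the separation was known.

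Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The singular values of an $n\times n$ matrix are $\sigma_1\ge\cdots\ge\sigma_n$, and $\sigma_{n+1}=0$.

## 2 Description of the algorithms

### 2.1 The two steps and the model of computation

Fix the controls and their trajectory, and put $Y_i=\partial T_i/\partial y_i$ and $X_i=\partial T_i/\partial x_i$. DDP starts from $P=\nabla^2L_N$, $Q=\nabla L_N$. For $i=N-1,\ldots,1$ it computes

$$
\begin{aligned}
\begin{pmatrix}A_i&B_i\\B_i^T&C_i\end{pmatrix}&=\nabla^2L_i+(Y_i\ X_i)^TP\,(Y_i\ X_i)+\sum_jQ_j\nabla^2T_{i,j},\\
\begin{pmatrix}E_i\\D_i\end{pmatrix}&=\nabla L_i+(Y_i\ X_i)^TQ,\qquad \alpha_i=-C_i^{-1}D_i,\\
P&\leftarrow A_i-B_iC_i^{-1}B_i^T,\qquad Q\leftarrow E_i+B_i\alpha_i .
\end{aligned}\tag{1}
$$

A forward pass then produces the step. Since $y_1$ is fixed, the first component of the step is $\alpha_1$.

The Newton direction uses the adjoint variables

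$$
G_N=\nabla L_N,\qquad G_i=Y_i^TG_{i+1}+(L_i)_y, \tag{2}
$$

and the matrices $W_i=\nabla^2L_i+\sum_jG_{i+1,j}\nabla^2T_{i,j}$. By [4, 15], $d=-H^{-1}g$ is the $d$-part of the solution of

$$
\begin{aligned}
&\xi_1=0,\qquad \xi_{i+1}=Y_i\xi_i+X_id_i,\\
&W_i\binom{\xi_i}{d_i}+(Y_i\ X_i)^Tp_{i+1}-\binom{p_i}{0}=-\nabla L_i\qquad(i<N),\\
&\nabla^2L_N\,\xi_N-p_N=-\nabla L_N .
\end{aligned}\tag{3}
$$

We denote the matrix of (3) by $\mathcal K$.

An algorithm reaches the problem through *heads*, which play the role of checkpoints. A head holds an index $i$ and the state $y_i$, so it occupies at least $\log_2N$ bits. An *evaluation* returns $L_i$, $T_i$ and their first and second derivatives at $(y_i,x_i)$, and moves the head to $i+1$. A head may also be restarted at stage 1 or replaced by a copy of another head.

The controls are read-only and the output is write-only. Everything else, including the heads, counts as *storage*. The numbers returned by evaluations are regarded as the exact data of (1)–(3).

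### 2.2 Back substitution in forward order

Consider the recursion

$$
z_i=M_iz_{i+1}+h_i\quad(i=1,\ldots,N),\qquad z_{N+1}=0, \tag{4}
$$

in $R^n$. The pairs $(M_i,h_i)$ are produced in the order $i=1,2,\ldots$, to any requested accuracy, by a deterministic *generator*. We add a dummy stage with $M_0=0$, $h_0=0$, $z_0=0$.

For $a\le b$, put $M(a,b)=M_a\cdots M_{b-1}$ and define $h(a,b)$ by

$$
z_a=M(a,b)z_b+h(a,b).
$$

We call $(M(a,b),h(a,b))$ the *summary* of $[a,b]$. Summaries compose as affine maps, so they can be accumulated from left to right. We assume that a number $\kappa\ge1$ is known with

$$
\|M(a,b)\|\le\kappa,\qquad \|z_a\|\le\kappa\qquad\text{for all }a\le b. \tag{5}
$$

Given an accuracy $\varepsilon$, let $K$ be the least power of two that is at least $\max\{16,\,n,\,1/\varepsilon,\,\kappa\sqrt{N+2}\}$. A *word* has $O(\log K)$ bits. Put

$$
c=9n+19,\qquad \eta_r=K^{-9(n+2-r)}\quad(r=0,\ldots,n+1).
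$$

We call an interval *$r$-small* if the computed approximation $\hat M$ of its matrix $M$ has $\sigma_{r+1}(\hat M)\le2K^{-3}$. We shall always have $\|\hat M-M\|\le K^{-3}$, so

$$
r\text{-small}\ \Rightarrow\ \sigma_{r+1}(M)\le K^{-2},\qquad
\text{not }r\text{-small}\ \Rightarrow\ \sigma_{r+1}(M)>K^{-3}. \tag{6}
$$

The idea is as follows. If $r$ directions survive across $[a,b]$, they can be recovered from $z_a$ by one inversion, however long the interval is. All other directions are forgotten after a few $r$-small pieces, so they can be found by looking a few pieces ahead. Inside a piece one more direction survives, and we recurse. The depth of the recursion is therefore governed by $n$ and not by $N$.

**Procedure 1** [$\mathrm{Solve}(r,a,b,\hat z_a,\hat z_b)$, which writes $\hat z_i$ for $a<i\le b$]

**Step 1.** The $r$-th copy of the generator cuts $[a,b]$ at points $a=t_0<t_1<\cdots<t_l=b$. Here $t_k$ is the first $t>t_{k-1}$ such that $[t_{k-1},t]$ is $r$-small or $t=b$. Cuts are made only as Step 2 asks for them. For each piece found and not yet processed, keep its summary and its last stage.

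**Step 2. For** $k=1,\ldots,l$ **do**

(i). Put $t=t_k$ and $j=t_{\min(k+c,l)}$. Update the summary of $[a,t]$, and form those of $[t,j]$ and $[a,j]$.

(ii). If $j=b$, let $w=\hat z_b$. Otherwise let $w$ minimize

$$
\|M(a,j)w+h(a,j)-\hat z_a\|^2+\eta_r^2\|w\|^2. \tag{7}
$$

Set $\hat z_t=M(t,j)w+h(t,j)$.

(iii). If $t-1>t_{k-1}$, set $\hat z_{t-1}=M_{t-1}\hat z_t+h_{t-1}$ and call $\mathrm{Solve}(r+1,t_{k-1},t-1,\hat z_{t_{k-1}},\hat z_{t-1})$.

(iv). Write $\hat z_t$.

**End**

The initial call is $\mathrm{Solve}(0,0,N+1,0,0)$. Every interval is $n$-small, so at level $r=n$ each piece is a single stage and no further call is made.

We first show that looking $c$ pieces ahead is enough.

**Lemma 2.1** *Suppose that $r=0$ or $\sigma_r(M(a,b))>K^{-3}$. If $[t,j]\subseteq[a,b]$ consists of $c$ consecutive $r$-small intervals, then $\sigma_{r+1}(M(t,j))\le\eta_r$.*

**Proof.** We may assume $r<n$. Let $\Gamma_i$ be the positive definite square root of $\sum_{e=0}^{i}M(e,i)^TM(e,i)$. Then $I\preceq\Gamma_i\preceq KI$ and

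$$
\Gamma_{i+1}^2=I+M_i^T\Gamma_i^2M_i .
$$

Hence the matrices $\tilde M(e,e')=\Gamma_eM(e,e')\Gamma_{e'}^{-1}$ are contractions. They multiply as the $M(e,e')$ do, and corresponding singular values differ by a factor of at most $K$.

By (6), each of the $c$ factors of $\tilde V=\tilde M(t,j)$ has $\sigma_1\cdots\sigma_{r+1}\le K^{-1}$. The product of the $r+1$ largest singular values is submultiplicative [8, Section 3.3], so

$$
\sigma_1(\tilde V)\cdots\sigma_{r+1}(\tilde V)\le K^{-c}.
$$

If $r\ge1$, then $\sigma_r(\tilde V)\ge\sigma_r(\tilde M(a,b))\ge K^{-4}$, because the remaining factors of $\tilde M(a,b)$ are contractions. In all cases $\sigma_{r+1}(\tilde V)\le K^{4r-c}$. Therefore $\sigma_{r+1}(M(t,j))\le K^{1+4r-c}\le\eta_r$. □

**Lemma 2.2** *Let $\|U\|,\|V\|\le\kappa$ and $\sigma_{r+1}(V)\le\eta\le\gamma/(2\kappa)$, where $\gamma>0$. Suppose that $r=0$ or $\sigma_r(UV)\ge\gamma$. Then, for every vector $e$,*

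$$
\|Ve\|\le\frac{2\kappa}{\gamma}\big(\|UVe\|+\kappa\eta\|e\|\big)+\eta\|e\| .
$$

**Proof.** The case $r=0$ is clear. Otherwise let $\Pi$ be the orthogonal projector onto the span of the first $r$ right singular vectors of $V$. Then $\|V(I-\Pi)\|\le\eta$, so $\sigma_r(UV\Pi)\ge\gamma-\kappa\eta\ge\gamma/2$. Since $\Pi$ has rank $r$,

$$
\tfrac{\gamma}{2}\|\Pi e\|\le\|UV\Pi e\|\le\|UVe\|+\kappa\eta\|e\| .
$$

The lemma follows from $\|Ve\|\le\kappa\|\Pi e\|+\eta\|e\|$. □

**Theorem 2.3** *Under (5), Procedure 1 writes $\hat z_1,\ldots,\hat z_N$ in this order, with $\|\hat z_i-z_i\|\le\varepsilon$. It runs $n+1$ copies of the generator, each once from left to right. Apart from these it uses $O(n^5)$ words of storage and $n^{O(1)}N$ word operations.*

**Proof.** *Accuracy.* We show that every call satisfies

$$
\|\hat z_a-z_a\|,\ \|\hat z_b-z_b\|\le\eta_r,\qquad\text{and}\quad r=0\ \text{ or }\ \sigma_r(M(a,b))>K^{-3}, \tag{8}
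$$

and that the vectors it computes have error at most $\eta_{r+1}$. The initial call satisfies (8).

Consider (ii) in a call that satisfies (8), and ignore rounding for the moment. If $j=b$, the error in $\hat z_t$ is at most $\kappa\eta_r$.

If $j<b$, put $U=M(a,t)$, $V=M(t,j)$ and $e=w-z_j$. The function (7) has value at most $2\kappa^2\eta_r^2$ at $z_j$, and hence also at $w$. It follows that

$$
\|e\|\le3\kappa,\qquad\|UVe\|\le3\kappa\eta_r .
$$

The interval $[t,j]$ consists of $c$ pieces that are $r$-small, so Lemma 2.1 gives $\sigma_{r+1}(V)\le\eta_r$. If $r\ge1$, the identity $M(a,b)=UV\,M(j,b)$ gives $\sigma_r(UV)\ge K^{-3}/\kappa$. Lemma 2.2 with $\gamma=K^{-3}/\kappa$ now yields

$$
\|\hat z_t-z_t\|=\|Ve\|\le2\kappa^2K^3(3\kappa+3\kappa^2)\eta_r+3\kappa\eta_r\le15K^7\eta_r .
$$

Allow a further error $\eta_r$ for rounding in each of (ii) and (iii). Then $\hat z_t$ and $\hat z_{t-1}$ have error at most $16K^8\eta_r\le\eta_{r+1}$.

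The interval passed on in (iii) is not $r$-small, by the choice of $t_k$. By (6), the new call therefore satisfies (8) at level $r+1$. Finally, $\eta_{n+1}\le\varepsilon$. Note that every $\hat z_t$ is computed directly from $\hat z_a$ or $\hat z_b$, so errors do not accumulate with $k$.

*Rounding.* Represent a summary by the matrix $Z=\left(\begin{smallmatrix}M&h\\0&1\end{smallmatrix}\right)$. By (5), $\|Z\|\le4\kappa^2\le K^3$.

Suppose that consecutive summaries $Z_1,Z_2,\ldots$, at most $K^2$ in number, are known to within $\delta\le K^{-9}$. Multiply them from left to right, rounding each product to within $\delta$. The computed partial products satisfy $\hat Z_{1..k}=\hat Z_{1..k-1}Z_k+F_k$, where inductively $\|F_k\|\le(K^3+2)\delta$. Each $F_k$ is afterwards multiplied by one exact summary. The total error is thus at most $K^2(K^3+2)K^3\delta\le K^9\delta$.

We apply this once to form pieces from stages, and once to form the summaries in (i) from pieces. Every summary then has error at most $K^{18}\delta$.

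The minimizer of (7) has Lipschitz constant at most $K^{O(1)}\eta_0^{-4}$ as a function of its data. So $\delta=K^{-Cn}$, with a large absolute constant $C$, gives the accuracy required in (6), (ii) and (iii). Each stored number occupies $O(n)$ words.

We solve (7) in exact rational arithmetic on the rounded data, and then round the result. The test for smallness is the inertia of $\hat M^T\hat M-4K^{-6}I$, also computed exactly. Both need $n^{O(1)}$ word operations and $O(n^4)$ words.

*Cost.* The calls at level $r$ concern non-overlapping intervals, taken from left to right. The $r$-th generator therefore never moves back; between calls it passes over the intervening stages. Each level processes at most $N+1$ pieces and holds $O(c)$ summaries at a time. At most $n+1$ calls are active. This gives the stated bounds. □

### 2.3 The proposed Newton procedure

Put $q=2n_y+n_x$. We make the following assumption.

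**Assumption A.** A number $\kappa\ge1$ is known that bounds the norms of the first and second derivatives of all $L_i$ and $T_i$ along the trajectory, of all products $Y_{b-1}\cdots Y_a$, and of $H^{-1}$.

In this subsection $K=\max\{16,\kappa,N,q,1/\varepsilon\}$, and states and evaluated data are given in words of $O(\log K)$ bits.

Group the unknowns of (3) as $v_i=(\xi_i,p_i,d_i)\in R^q$, with a dummy equation $d_N=0$. There are then $n_y$ equations in $v_1$, $q$ equations in $(v_i,v_{i+1})$ for each $i<N$, and $n_y+n_x$ equations in $v_N$.

**Procedure 2** [the Newton direction]

**Step 1.** Apply Procedure 1 to the adjoint recursion (2), suspending it after each output. With one more head, which keeps pace with the output, this generates the rows of (3) in order.

**Step 2.** Triangularize these rows as they arrive. At stage $i$ there are $n_y$ rows carried over from stage $i-1$, together with the new rows. Householder transformations turn them into $q$ rows

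$$
R_iv_i+F_iv_{i+1}=e_i\qquad(F_N=0)
$$

and, if $i<N$, into $n_y$ rows in $v_{i+1}$ that are carried forward. Emit $M_i=-R_i^{-1}F_i$ and $h_i=R_i^{-1}e_i$, and discard the $q$ rows.

**Step 3.** Apply Procedure 1 to $v_i=M_iv_{i+1}+h_i$, with Steps 1 and 2 as its generator. Write the $d$-part of each $\hat v_i$.

**Theorem 2.4** *Under Assumption A, Procedure 2 writes $\hat d_1,\ldots,\hat d_{N-1}$ in this order, with $\|\hat d+H^{-1}g\|\le\varepsilon$. It is deterministic and uses $(n_y+2)(q+1)$ heads, each of which traverses the horizon once. It needs $O(q^6)$ words of storage and $q^{O(1)}N$ word operations.*

**Proof.** Assumption A gives $\|G_i\|\le N\kappa^2$. So (2) satisfies (5) with a bound $K^{O(1)}$, and $\|\mathcal K\|\le K^{O(1)}$.

We also have $\|\mathcal K^{-1}\|\le K^{O(1)}$. Indeed, for any right-hand side we can eliminate $\xi$ by a forward recursion and $p$ by a backward recursion. These involve only products of the $Y_i$, and they leave a system with matrix $H$.

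Let $\delta=K^{-C}$ for a large absolute constant $C$. By Theorem 2.3, Step 1 produces the $G_i$ to within $\delta$, and hence the $W_i$ to within $K^{O(1)}\delta$.

Householder triangularization is backward stable [6, Chapter 19]. With words of $O(\log K)$ bits, the rows computed at stage $i$ are thus within $\delta$ of an exactly orthogonal transformation of the rows that entered that stage. Errors in carried rows are subsequently multiplied only by orthogonal matrices. Consequently the computed rows form a block bidiagonal system $Rv=e$ that is orthogonally equivalent to a perturbation of (3) of norm $K^{O(1)}\delta$. For large $C$, its exact solution is within $\varepsilon/2$ of that of (3), and $\|R\|,\|R^{-1}\|\le K^{O(1)}$.

We regard the computed $R_i,F_i,e_i$ as exact. All copies of the generator produce the same values, and $M_i,h_i$ can be obtained from them to any accuracy. For $a\le b\le N$, the $(a,b)$ block of $R^{-1}$ is $M(a,b)R_b^{-1}$. Hence

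$$
\|M(a,b)\|\le\|R^{-1}\|\,\|R\|\le K^{O(1)} .
$$

So (5) holds in Step 3, and we apply Theorem 2.3 with accuracy $\varepsilon/(2\sqrt N)$. It runs $q+1$ generators, each with $n_y+2$ heads and $O(q^5)$ words. □

**Remark 1.** The Gauss–Newton direction has $W_i=\nabla^2L_i$, so the adjoint recursion is not needed and $q+1$ heads suffice. The proof then uses only bounds on the derivatives and on $\mathcal K^{-1}$. The products of the $Y_i$ may grow exponentially in this case. The same holds for the Newton direction when the $T_i$ are affine.

**Remark 2.** Once Procedure 1 has written $\hat z_t$, stages before $t$ are needed only to pass over them. If lagging generators are advanced at once, then $x_i$ is never read after $\hat d_{i+1}$ has been written. The update $x\leftarrow x+\hat d$ can therefore be made in place.

## 3 Lower bounds

In this section algorithms are deterministic, and computation between evaluations is free.

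### 3.1 The number of readings in Procedure 1

**Theorem 3.1** *Let $N=\nu^{n+1}$ with an integer $\nu\ge2$. Consider the recursions (4) with diagonal $0$–$1$ matrices $M_i$ and $0$–$1$ vectors $h_i$. Suppose that an algorithm with $S$ bits of storage writes $z_1,\ldots,z_N$ in this order, with error less than $1/2$ in each entry. Then on some input it reads at least*

$$
(n+1)N\Big(1-\frac{S+\log_2(N+1)+2}{\nu}\Big)
$$

*stages, counted with repetition. This holds even if it may read the stages in any order.*

**Proof.** For $r=0,\ldots,n+1$, split the indices into consecutive *level-$r$ blocks* of length $\nu^r$. Each block of positive level has $\nu$ children.

Take independent uniform bits $\gamma_i$ and put $h_i=\gamma_i(1,\ldots,1)^T$. Let the $r$-th diagonal entry of $M_i$ be $0$ if $i$ ends a level-$r$ block, and $1$ otherwise. Then $z_{i,r}$ is the sum of the bits from $i$ to the end of its level-$r$ block.

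We give each block a deadline:

- for the top block, the start of the run;
- for a block of level $1,\ldots,n$ that begins at $i$, the moment when $z_i$ has been written;
- for the level-0 block $\{i\}$, the moment when $z_{i+1}$ has been written, or the end of the run if $i=N$.

By its deadline, the output has revealed the sum of each block below the top. The *window* of such a block runs from its parent's deadline to its own. The block is *missed* if one of its stages is not read in its window.

Fix a parent. Its children's sums are determined by the output written after the parent's deadline, together with at most one integer in $[0,N]$ written at that deadline. This integer and the storage at that moment have at most $2^S(N+1)$ possible values.

Fix one such value in advance, and run the algorithm from it on random bits. At a child's deadline, condition on all bits read in this run and on all bits of earlier children. If the child is missed, its announced sum is correct with probability at most $1/2$. So the probability that all sums are correct and at least $j$ children are missed is at most $2^{-j}$.

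By a union bound, the true run misses at least $j$ children with probability at most $2^{S-j}(N+1)$. The expected number of missed children is thus at most $S+\log_2(N+1)+2$.

Each stage lies in $n+1$ blocks below the top, and their windows are disjoint. Summing over the levels gives the stated bound on the expected number of readings. □

For fixed $n$ and $S=O(\log N)$ the bound is $(n+1-o(1))N$. These inputs satisfy (5) with $\kappa=\sqrt n\,N$, so the count in Theorem 2.3 is sharp.

The same bound applies to Newton directions written in forward order. With $T_i=M_iy_i+x_i$, $L_i=\frac12\|x_i\|^2+h_i^Ty_i$ and $L_N=h_N^Ty_N$, the Newton direction at $x=0$ is $d_i=-z_{i+1}$. One extra initial stage makes it include $z_1$.

### 3.2 The DDP step

In (1), the vector $Q$ enters the second-order terms, and these in turn update $Q$. We first show that this lets the recursion compose arbitrary permutations.

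Let $\varphi_1,\ldots,\varphi_k$ be permutations of $\{1,\ldots,m\}$, where $m$ is a sufficiently large power of two. Put

$$
u_{k+1}=1,\qquad u_b=\varphi_b(u_{b+1})\quad(b=k,\ldots,1).
$$

**Lemma 3.2** *There is a problem (P) with $n_x=1$, $n_y=3$ and $N=k\ell+3$, where $\ell=\Theta(m\log m)$, that has the following properties.*

*(a) The stage functions are polynomials of degree at most two with $O(\log m)$-bit coefficients. Stages $2,\ldots,k\ell+1$ form $k$ consecutive blocks of $\ell$ stages. Block $b$ depends only on $\varphi_b$, and the other stages depend on no permutation.*

*(b) At $x=0$, every $C_i$ equals $1$, $H$ is positive definite, and Assumption A holds with $\kappa=N^{O(1)}$.*

*(c) At $x=0$, $|\alpha_1+u_1|\le m^{-3}$.*

**Proof.** Take $\bar y_1=0$ and $L_N=0$. The trajectory will be zero, and (1) starts from $P=0$, $Q=0$. We regard $Q=(u,v,w)$ as three registers, and write $y=(y^1,y^2,y^3)$ for the state of one stage. The following two operations preserve $P=0$.

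*Affine assignment.* Take $T=Yy$ and $L=\frac12(x+a^Ty)^2-x$. In (1) we get $A=aa^T$, $B=a$, $C=1$ and $D=-1$. Hence $P\leftarrow0$ and $Q\leftarrow Y^TQ+a$.

*Squaring.* Take $T=(y^1,\,y^2,\,x-xy^3)$ and $L=\frac12x^2$. Then $A=0$, $B=(0,0,-w)^T$, $C=1$ and $D=w$. Hence

$$
Q\leftarrow(u,v,w^2),\qquad P\leftarrow\mathrm{diag}(0,0,-w^2).
$$

Let the stage that precedes it in time have $T=(y^1,\,y^2,\,y^3+\frac12(y^3)^2)$ and $L=\frac12x^2$. This stage has $C=1$, leaves $Q$ unchanged and restores $P=0$.

Stage $N-1$ sets $u\leftarrow1$. Block $b$, read backward in time, runs the following program.

> **For** $j=1,\ldots,m$ **do**
>
> $\quad w\leftarrow(u-j)/m$; $\ w\leftarrow w^2$; $\ w\leftarrow1-w$;
>
> $\quad$ square $w$ a further $3\log_2m$ times;
>
> $\quad v\leftarrow v+\varphi_b(j)\,w$.
>
> **End**; then $(u,v,w)\leftarrow(v,0,0)$.

Stage 1 has $T=(x,0,0)$ and $L=\frac12x^2$, so $C_1=1$ and $\alpha_1=-u$. This gives (a).

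Suppose that $|u-u_{b+1}|\le m^{-3}$ on entering block $b$. The weight of $\varphi_b(j)$ is $(1-(u-j)^2/m^2)^{m^3}$. It lies in $[1-m^{-5},1]$ for $j=u_{b+1}$, and in $[0,e^{-m/4}]$ otherwise. On leaving the block, therefore,

$$
|u-u_b|\le m^{-4}+m^2e^{-m/4}\le m^{-3}.
$$

This proves (c).

A product of consecutive $Y_i^T$ is the linear part of a segment of the program, with each squaring replaced by $w\leftarrow0$. In such a segment at most one assignment $v\leftarrow v+\varphi_b(j)w$ sees a nonzero $w$, namely the initial one. So the entries of the product are at most $m$ in absolute value.

All $(L_i)_y$ vanish at the origin, so all $G_i$ vanish. Thus

$$
d^THd=\sum_i(d_i+a_i^T\xi_i)^2=\|(I+\Lambda)d\|^2,
$$

where $a_i=0$ except at affine assignments. The entry $\Lambda_{ij}$ can be nonzero only if $a_i\ne0$ and $X_j\ne0$. No stage has both properties, so $\Lambda^2=0$ and $(I+\Lambda)^{-1}=I-\Lambda$. Since $\|\Lambda\|=O(Nm)$, part (b) follows. □

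The next lemma is a form of Griewank's bound [5] that allows arbitrary movements of the heads.

**Lemma 3.3** *Let $p$ adjacent intervals of head positions, called cells, be numbered from left to right, and let none contain position 1. Suppose that in some period of a run:*

- *at most $s$ heads lie in the cells at any time;*
- *the stage just before each cell is evaluated at most $r$ times;*
- *there are times $t_p\le\cdots\le t_1$ such that cell $i$ contains a head at time $t_i$.*

*Then $p+1\le\binom{s+r+1}{s}$.*

**Proof.** We use induction on $s+r$. If $s=0$, then $p=0$. If $r=0$, an empty cell stays empty, so $p\le s$.

Otherwise let $j$ be the largest index such that cells $1,\ldots,j$ are all empty at some time not later than $t_j$. Put $j=0$ if there is none. To reach cell $j$ by time $t_j$, the stage before each of these cells must be evaluated. From $t_j$ on, cells $1,\ldots,j$ therefore satisfy the hypotheses with $r-1$. So $j+1\le\binom{s+r}{s}$.

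If $j<p$, then up to time $t_{j+1}$ some head always lies in cells $1,\ldots,j+1$. During that period cells $j+2,\ldots,p$ satisfy the hypotheses with $s-1$. So $p-j\le\binom{s+r}{s-1}$, which also holds if $j=p$. Adding the two inequalities completes the proof. □

**Theorem 3.4** *For infinitely many $N$ there is a family of problems with properties (a) and (b) of Lemma 3.2 for which the following holds. Suppose that a deterministic algorithm computes the first component of the DDP step at $x=0$ to within $1/3$ on every member of the family. Suppose that it uses $s$ heads, at most $N^{1/200}$ bits of storage and at most $\rho N$ evaluations, where $\rho$ is a positive integer. Then*

$$
\binom{s+8\rho+1}{s}\ge N^{1/200}. \tag{9}
$$

**Proof.** Let $k$ be a large power of two and $m=k^{20}$. Use Lemma 3.2 with independent uniform permutations. Then $N^{1/200}\le k^{1/8}$. We may assume $s,\rho\le k^{1/8}$, since otherwise (9) is immediate. By (c), the answer determines $u_1$.

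We show that on some input the heads must visit many blocks in reverse order. The difficulty is that two heads can exchange any amount of information between the blocks they occupy.

*Phases and teams.* Divide the run into $\tau^*=2\rho k$ phases of $\ell$ evaluations, adding idle phases if necessary. The *team* of a phase consists of block 1, the blocks that contain a head when the phase starts, and their successors. It has at most $3s$ members, and no other block can be read in the phase.

Let $\pi_\tau$ list the contents of the storage at the starts of phases $1,\ldots,\tau$. We keep the value of $u_1$ in storage once it is announced, so that it is part of $\pi_{\tau^*+1}$. For large $k$, each $\pi_\tau$ has at most $k^2$ bits.

Two blocks have *met* before $\tau$ if they belong to the team of one earlier phase. A value of $\pi_\tau$ imposes one condition on the permutations of each earlier team. Hence, if $b$ and $b'$ have not met before $\tau$, then $\varphi_b$ and $\varphi_{b'}$ are independent given $\pi_\tau$ and the remaining permutations.

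*Three estimates.* Let $Z=(\pi_\tau,(\varphi_a)_{a\ne b})$. For each $j$, consider the total variation distance between the uniform law and the law of $\varphi_b(j)$ given $Z$. Let $\bar\Delta(\tau,b)$ be the average of these $m$ distances, and let $\Delta(\tau,b)$ be the one with $j=u_{b+1}$. Thus $\Delta(\tau,b)$ measures what $Z$ reveals about $u_b$, and $\Delta(1,b)=0$.

First, if $b$ is not in the team of phase $\tau$, then $\pi_{\tau+1}$ is a function of $Z$. Therefore

$$
\Delta(\tau+1,b)=\Delta(\tau,b). \tag{10}
$$

Second, if $b<b'$ have not met before $\tau$, then

$$
E[\Delta(\tau,b)\mid\pi_\tau]\le E[\Delta(\tau,b')+\bar\Delta(\tau,b)\mid\pi_\tau]. \tag{11}
$$

To see this, condition also on all permutations other than $\varphi_b$ and $\varphi_{b'}$. By independence, this fixes the $m$ distances belonging to $b$, as well as $\Delta(\tau,b')$. The index $u_{b+1}$ is a fixed permutation of $u_{b'}$, so its law is at distance $\Delta(\tau,b')$ from uniform. The $m$ distances lie in $[0,1]$, and (11) follows.

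Third,

$$
E\,\bar\Delta(\tau,b)\le k^{-4}. \tag{12}
$$

Let $\mathsf H$ denote entropy with natural logarithms, and let $\bar h$ be the average of $\mathsf H(\varphi_b(j)\mid Z)$ over $j$. Put $\mu=\sqrt m=k^{10}$. Using the $\mu$ indices $j$ of least conditional entropy, we obtain

$$
\log m!-k^2\le\mathsf H(\varphi_b\mid Z)\le\mu\bar h+\log(m-\mu)! .
$$

Hence $\log m-\bar h\le k^2/\mu+\log\frac{m}{m-\mu}\le2k^{-8}$. Pinsker's and Jensen's inequalities give (12).

*A token.* For the analysis, place a token on block $k$. At the start of phase $\tau$, the token stays where it is if its block $b'$ is not in the team. Otherwise it moves to the largest $b<b'$ such that

- $b$ is not in the team of phase $\tau$;
- $b$ has not met $b'$ before $\tau$;
- $b$ has been in at most $24\rho s$ earlier teams.

If there is no such $b$, the token is removed. These decisions depend only on $\pi_\tau$.

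Follow the value of $\Delta$ at the token's block, taking it to be $0$ after removal. By (10) and (11), its expectation grows in phase $\tau$ by at most $\sum_bE\,\bar\Delta(\tau,b)$. By (12), its final expectation is at most $\tau^*k^{-3}\le1/4$.

If the token survives on block $b$, then the answer $u_1$ and the other permutations determine $u_b$. The final value is then $1-1/m$. So the token cannot survive on every input. Fix an input on which it is removed.

*The reversal.* Let $k=b_0>b_1>\cdots>b_J$ be the token's positions, and put $b_{J+1}=0$. We call the sets $(b_{j+1},b_j]$ *gaps*. The token leaves $b_0,\ldots,b_J$ in successive, distinct phases. When it leaves $b_j>1$, a head lies in block $b_j$ or $b_j-1$.

Call a block *busy* if it belongs to more than $24\rho s$ teams in the whole run. There are at most $3s\tau^*=6\rho sk$ memberships, so at most $k/4$ blocks are busy.

When the token leaves $b_j$, that block has been in at most $24\rho s$ earlier teams, and so has met at most $72\rho s^2$ blocks. By the rule for moving the token, the number of blocks in a gap that are not busy is at most

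$$
72\rho s^2+3s+1\le76k^{3/8}.
$$

Call a block *light* if one of its stages is evaluated at most $8\rho$ times. There are at most $2\rho k\ell$ evaluations, so at most $k/4$ blocks are not light. At least $k/2$ blocks are thus light and not busy. Hence at least $k^{5/8}/152$ gaps contain a light block.

In every third one of these gaps, choose a stage that is evaluated at most $8\rho$ times. The chosen stages delimit $p$ adjacent cells, where $p+1\ge k^{5/8}/456$. Each cell contains two whole gaps, so it contains both blocks $b_j$ and $b_j-1$ for some $j$. The heads therefore visit the cells from right to left. Lemma 3.3 with $r=8\rho$ gives

$$
\binom{s+8\rho+1}{s}\ge\frac{k^{5/8}}{456}\ge k^{1/8}
$$

for large $k$, which proves (9). □

With $O(\log N)$ bits of storage, $s$ is bounded, and (9) forces $N^{1+\Omega(1)}$ evaluations. With $O(N)$ evaluations, $\rho$ is bounded, and the theorem forces $N^{\Omega(1)}$ bits. On the same problems, Theorem 2.4 computes the whole Newton direction to inverse-polynomial accuracy with $40N$ evaluations and $O(\log N)$ bits.

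## 4 Concluding remarks

We have shown that, for fixed dimensions and polynomial conditioning, the Newton direction can be computed in linear time with a constant number of words. Under forward simulation the DDP step cannot. The difference comes from the vector that multiplies $\nabla^2T_i$. Newton's method uses the adjoint $G$, so its direction comes from two affine recursions, whose long segments have short summaries. DDP uses $Q$, which makes its recursion nonlinear enough to chase pointers.

The results are asymptotic in $N$. The storage of Procedure 2 has a large polynomial dependence on the dimensions, and checkpointing remains preferable unless $N$ is very large in comparison. We have made no numerical tests. Theorem 3.4 does not apply when the trajectory is stored and stages can be read in any order.

For a single affine recursion, the number $n+1$ of readings is settled. For the full Newton direction with $n_x=n_y$, written in forward order, our bounds on the number of evaluations per stage are $\Omega(n_y)$ and $O(n_y^2)$. It remains open whether the nesting of the two recursions makes the quadratic count necessary.
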